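\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\oo}{{\mathsf o}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\tc}{\tilde\chi}
\newcommand{\tv}{\tilde\vartheta}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}

\title{\bf Parameter Adaptation in Directed Multi-agent Systems\\ without Contractive Blended Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous agents can tune their internal parameters with the diffusive signal that couples their states. Shim, Lee, and Anderson proved that this gives exact consensus for scalar agents on an undirected graph, when the blended dynamics is contractive and persistently exciting. We prove a semi-global theorem for agents of any order on any rooted directed graph, with contractivity replaced by a trapping region. Under strong coupling and slow adaptation, the states synchronize exactly without any excitation if the agents are analytic (with time entering only through a bounded analytic exosystem), or if the Laplacian is diagonalizable over the reals. For every other rooted Laplacian, we construct a smooth regressor that makes the network diverge for all gains. With persistent excitation, states and parameters agree exponentially on every rooted graph, at a rate independent of the coupling gain. Uncoupled state components are allowed if they are contractive, parameter-free, and initially close. For Van der Pol oscillators with positive mean parameters, a case previously left open, we drop the closeness requirement and prove semi-global convergence to a common limit cycle outside a null set of initial conditions.
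\end{abstract}

\section{Introduction}

Fireflies that flash together and pacemaker cells that fire together are never identical. Differences of this kind obstruct exact synchronization, which requires a common internal model \cite{wieland}. Strong coupling nevertheless brings the agents close to each other, and their joint motion then follows an average of their vector fields, called the \emph{blended dynamics} \cite{kim,panteley,lee20}.

The remaining error can disappear if the agents learn from the coupling. Consider $N\ge2$ agents with states $x_i={\rm col}(z_i,y_i)\in\R^{n-m}\times\R^m$ and parameters $\theta_i\in\R^p$:
\begin{equation}\label{eq:net}
\begin{aligned}
\dot z_i&=h(z_i,y_i,t), &\qquad u_i&=k\sum_{j}a_{ij}(y_j-y_i),\\
\dot y_i&=\psi(x_i,t)\theta_i+\psi_o(x_i,t)+u_i, & \dot\theta_i&=g\,\psi^T(x_i,t)\,u_i .
\end{aligned}
\end{equation}
Here $a_{ij}\ge0$ are the edge weights, $k>0$ is the coupling gain, and $g>0$ is the adaptation gain. The uncoupled component $z_i$ is absent when $m=n$. No parameter is communicated.

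Shim, Lee, and Anderson \cite[Theorem 1]{sla} proved exponential consensus of the states and parameters of \eqref{eq:net} for $n=m=1$, $\psi_o=0$, a connected undirected graph, large $k$, and $g=1/\sqrt k$. They assume that the blended dynamics is contractive and persistently exciting. They announce an extension to $n>1$ and $\psi_o\neq0$. They also leave open the Van der Pol oscillator, which is not contractive but converges in their simulations.

The same type of update appears earlier in the work of Wang and Slotine \cite{ws}. For undirected graphs, possibly pinned to a leader, they use a Lyapunov function to show that the states synchronize without excitation, provided that they remain bounded. For partial-state coupling, their update also uses differences of the uncoupled states. They caution that oscillations may be lost when every agent adapts. Self-adapting oscillators are studied in \cite{rh} as well. On a general directed graph the Lyapunov argument of \cite{ws} is unavailable. Imran et al.\ \cite{imran} discuss this obstacle and avoid it with a different scheme, which inserts an antiderivative of the regressor into the agent dynamics.

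Our objective is to determine which of the hypotheses of \cite{sla} the unmodified law \eqref{eq:net} needs. Theorem~\ref{thm:main} contains the theorem of \cite{sla} and improves it as follows.
\begin{itemize}
\item The blended dynamics needs only a trapping region, so it may oscillate or be chaotic. Boundedness of the network is a conclusion.
\item The graph may be any rooted directed graph, and the agents may have any order.
\item Exact state synchronization needs no excitation for analytic agents (in the sense of Lemma~\ref{lem:band}), or for Laplacians that are diagonalizable over $\R$. Theorem~\ref{thm:conv} shows that this class of Laplacians cannot be enlarged.
\item Any large $k$ may be combined with any small $g$. Under persistent excitation the guaranteed rate therefore need not decrease as $k$ grows.
\end{itemize}
Section~\ref{sec:case} settles the Van der Pol case and also treats Lorenz agents.

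Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_I$ is the $L^2$ norm on an interval $I$, and $S_\delta$ is the closed $\delta$-neighborhood of a set $S$.

\section{Main Result}

Let $\cL$ be the Laplacian, with $\cL_{ij}=-a_{ij}$ for $i\ne j$ and zero row sums.

\begin{Assumption}\label{a:graph}
The graph is rooted, that is, it contains a directed spanning tree.
\end{Assumption}

Zero is then a simple eigenvalue of $\cL$, and the other eigenvalues have positive real parts. Let $w^T\cL=0$ and $w^T1_N=1$, and define
\[
\chi_\oo:=\sum_iw_ix_i,\qquad \vartheta_\oo:=\sum_iw_i\theta_i,\qquad
f(x,\theta,t):={\rm col}\big(h(x,t),\,\psi(x,t)\theta+\psi_o(x,t)\big).
\]

\begin{Assumption}\label{a:reg}
For every ball $B\subset\R^n$, the functions $h,\psi_o,\psi$ are continuous and bounded on $B\times[0,\infty)$. On this set, $h$ and $\psi_o$ are Lipschitz in $x$ uniformly in $t$, and $\psi$ is Lipschitz in $(x,t)$. If $m<n$, there are a matrix $P>0$ and a constant $c>0$ such that, for all $z,z',y,t$,
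\[
(z-z')^TP\big(h(z,y,t)-h(z',y,t)\big)\le-c\,(z-z')^TP(z-z').
\]
\end{Assumption}

The last condition concerns only the uncoupled component. When $m=n$ it is void, and we put $c=1$. The next assumption is on the blended dynamics with a frozen parameter,
\begin{equation}\label{eq:bd}
\dot s=f(s,\theta^*,t).
\end{equation}

\begin{Assumption}\label{a:trap}
There are compact sets $K\subset\R^n$, $\Theta\subset\R^p$ and constants $T,\delta,M_s>0$ with the following property. For $t_0\ge0$, $s(t_0)\in K_\delta$, and $\theta^*\in\Theta_\delta$, the solution of \eqref{eq:bd} exists on $[t_0,t_0+T]$, satisfies $\|s\|\le M_s$ there, and has $s(t_0+T)\in K$.
\end{Assumption}

We call these pieces of solutions \emph{arcs}. Different arcs are not required to approach each other. We say that the arcs are \emph{persistently exciting} if there is $c_1>0$ such that every arc satisfies
\begin{equation}\label{eq:pe}
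\int_{t_0}^{t_0+T}\psi^T(s(t),t)\psi(s(t),t)\,dt\ge c_1I_p .
\end{equation}
Property \eqref{eq:pe} will be used only for the exponential rate. Our standing assumption is weaker.

\begin{Assumption}\label{a:alt}
At least one of the following holds.

\noindent (a) $\cL$ is diagonalizable over $\R$.

\noindent (b) There is $\beta>0$ such that, for every arc $s$ on $I=[t_0,t_0+T]$ and every $\theta\in\R^p$,
\begin{equation}\label{eq:band}
\Big\|\tfrac{d}{dt}\psi(s(t),t)\,\theta\Big\|_I\le\beta\,\big\|\psi(s(t),t)\,\theta\big\|_I .
\end{equation}
\end{Assumption}

All undirected graphs satisfy (a). Condition (b) limits the bandwidth of the regressor and allows it to vanish in any direction. It is often automatic.

\begin{Lemma}\label{lem:band}
Under Assumptions \ref{a:reg} and \ref{a:trap}, condition (b) holds if \eqref{eq:pe} holds. It also holds if $h,\psi,\psi_o$ are real-analytic functions of $(x,\zeta)\in\R^n\times\R^q$, evaluated along a bounded solution $\zeta(t)$ of a real-analytic autonomous system on $\R^q$.
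\end{Lemma}

The proof is in the Appendix. The lemma covers all autonomous analytic agents, and also analytic agents forced by finitely many sinusoids.

Let $\Delta_x:=\max_{i,j}\|x_i(0)-x_j(0)\|$, and define $\Delta_\theta$ and $\Delta_z$ in the same way, with $\Delta_z=0$ if $m=n$.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{a:graph}--\ref{a:alt} hold, and let $M>0$. There are $\epsilon,\lambda,\gamma,C>0$ with the following property. Suppose that $\chi_\oo(0)\in K$, $\vartheta_\oo(0)\in\Theta$, $\Delta_x,\Delta_\theta\le M$, and
\begin{equation}\label{eq:gains}
\frac1k+g\Delta_x+\Delta_z\le\epsilon .
\end{equation}
If (a) fails, suppose also that $g\le\epsilon k$. Then the solution of \eqref{eq:net} exists and is bounded on $[0,\infty)$, and the following hold for every $i$.

\smallskip\noindent
(i) $\|x_i(t)-\chi_\oo(t)\|\le C\,(e^{-k\lambda t}+\Delta_ze^{-ct}+1/k)$ for all $t\ge0$. The states synchronize, and the vector fields agree along them:
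\[
\lim_{t\to\infty}\|x_i-\chi_\oo\|=\lim_{t\to\infty}\|f(x_i,\theta_i,t)-f(x_i,\vartheta_\oo,t)\|=0 .
\]

\noindent
(ii) $\int_0^\infty\|\dot\vartheta_\oo\|\,dt\le C\,(1/k+g\Delta_x)$. In particular, $\vartheta_\oo(t)$ has a limit $\theta_\infty$.

\smallskip\noindent
(iii) If $\limsup_{t\to\infty}\lambda_{\min}\big(\int_t^{t+\tau}\psi^T(\chi_\oo,\sigma)\psi(\chi_\oo,\sigma)\,d\sigma\big)>0$ for some $\tau>0$, then $\theta_i(t)\to\theta_\infty$.

\smallskip\noindent
(iv) If \eqref{eq:pe} holds, then, with $\alpha:=\gamma\min\{g,1/g\}$,
\[
\|x_i(t)-\chi_\oo(t)\|+\|\theta_i(t)-\theta_\infty\|\le Ce^{-\alpha t},\qquad\forall t\ge0 .
\]
\end{Theorem}

For $m=n$, the gain conditions hold for all $k\ge k^*$ and $0<g\le g^*$, with two fixed thresholds. Larger $g$ is allowed when the initial states are close. Without excitation, we do not claim that the individual parameters converge.

The contractive case takes the following form.

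\begin{Corollary}\label{cor:con}
Let $m=n$, let Assumptions \ref{a:graph} and \ref{a:reg} hold, and let $\Theta$ be compact. Suppose that \eqref{eq:bd} is contractive for $\theta^*\in\Theta$, with a common constant metric and rate. Suppose also that there are $M_x,\tau,c_0>0$ such that, for each $\theta^*\in\Theta$, some solution $\hat s$ of \eqref{eq:bd} with $\|\hat s(0)\|\le M_x$ satisfies $\int_t^{t+\tau}\psi^T(\hat s,\sigma)\psi(\hat s,\sigma)\,d\sigma\ge c_0I_p$ for all $t\ge0$.

Then Assumptions \ref{a:trap} and \ref{a:alt}(b) and property \eqref{eq:pe} hold, with $K$ containing any prescribed ball. The constants in Theorem \ref{thm:main} can be chosen so that the solution of $\dot s=f(s,\vartheta_\oo(t),t)$, $s(0)=\chi_\oo(0)$, satisfies
\[
\|x_i(t)-s(t)\|\le C\min\{e^{-k\lambda t}+1/k,\ e^{-\alpha t}\},\qquad\forall t\ge0 .
\]
\end{Corollary}

With $n=1$, $\psi_o=0$, an undirected graph, and $g=1/\sqrt k$, this estimate and parts (ii) and (iv) give all the conclusions of \cite[Theorem 1]{sla}.

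The next theorem, proved in the Appendix, shows that (a) describes exactly the rooted graphs on which no further condition on the regressor is needed.

\begin{Theorem}\label{thm:conv}
Let Assumption \ref{a:graph} hold, and suppose that $\cL$ is not diagonalizable over $\R$. There is a smooth $\psi:[0,\infty)\to\R^{1\times2}$, bounded together with each of its derivatives, such that for all $k,g>0$ the scalar agents
\[
\dot x_i=-x_i+\psi(t)\theta_i+u_i,\qquad\dot\theta_i=g\psi^T(t)u_i
\]
have $\sup_t\max_{i,j}|x_i-x_j|=\infty$ for every initial condition outside a proper linear subspace.
\end{Theorem}

These agents satisfy Assumptions \ref{a:reg} and \ref{a:trap}, and their blended dynamics is even contractive.

The bound $g\le\epsilon k$ has the right order when $\cL$ has a nonreal eigenvalue $\mu$. Indeed, for $\psi=1$ and $\psi_o=-x$, the corresponding mode has the characteristic polynomial $\sigma^2+(1+k\mu)\sigma+gk\mu$. For $k\ge1$ its roots are $\pm\sqrt{-gk\mu}+O(k)$, and one of them is unstable once $g/k$ exceeds a constant.

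We close this section with the idea of the proof. The squared parameter disagreement decreases at a rate proportional to $g\|u\|^2$, up to small terms and one cross term between the coupling signal and its derivative. Under (a), the cross term is an exact derivative. Under (b), it is small, because the coupling signal is slow compared with $k$. In both cases $g\int\|u\|^2dt$ is bounded after an initial layer. For $m=n$, the mean parameter moves at speed $O(g\|u\|^2/k)$, so it then travels only a distance $O(1/k)$. This argument never compares two solutions of \eqref{eq:bd} over a long time, which is why a trapping region suffices.

\section{Proof of Theorem 1}

\subsection{Analytical Framework}

We use the mean and disagreement coordinates of \cite{lee20,sla}. Let the columns of $R\in\R^{N\times(N-1)}$ be a basis of $w^\perp$, and write $[1_N\ R]^{-1}={\rm col}(w^T,Q)$. Then $\cL=R\Lambda Q$ with $\Lambda=Q\cL R$, and $\|e^{-\Lambda t}\|\le m_0e^{-\lambda t}$ for some $m_0\ge1$ and $\lambda>0$. Under (a), we take eigenvectors as the columns of $R$, so that $\Lambda$ is diagonal and positive.

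Kronecker products with identity matrices are suppressed: $Q,R,\Lambda$ act on the agent index, and regressors act on each block. Define
\[
\tilde z:=Qz,\quad\tilde y:=Qy,\quad\tc:={\rm col}(\tilde z,\tilde y),\quad\tv:=Q\theta,\quad v:=-k\Lambda\tilde y,\quad\bar\psi(t):=\psi(\chi_\oo(t),t).
\]
Thus $u=Rv$ and $\sum_iw_iu_i=0$. Let $M'$, depending only on $M$ and $Q$, bound $\|\tc(0)\|$ and $\|\tv(0)\|$. Take $\epsilon\le\min\{1,\delta^2\}$, and let $[0,T^*)$ be the maximal interval on which
\begin{equation}\label{eq:boot}
\|\chi_\oo\|<M_s+1,\qquad\|\tc\|<m_0M'+1,\qquad\|\tv\|<M'+1,\qquad\int_0^t\|\dot\vartheta_\oo\|\,d\sigma<\sqrt\epsilon .
\end{equation}
We work on this interval and will show that $T^*=\infty$. The constants $C$, and those in $O(\cdot)$, depend only on $M$ and the data in the hypotheses. They do not depend on $\epsilon$, $k$, $g$, time, or the initial condition. We decrease $\epsilon$ finitely many times.

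Replacing $x_i$ by $\chi_\oo$ in $h,\psi,\psi_o$ causes an error $O(\|\tc\|)$. Since $f$ is affine in $\theta$, we obtain
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\chi_\oo&=f(\chi_\oo,\vartheta_\oo,t)+O(\|\tc\|),\label{eq:s1}\\
\dot{\tilde y}&=v+\bar\psi\tv+O(\|\tc\|),\label{eq:s2}\\
\dot\vartheta_\oo&=O(g\|\tc\|\|v\|),\label{eq:s3}\\
\dot\tv&=g\bar\psi^Tv+O(g\|\tc\|\|v\|).\label{eq:s4}
\end{align}
\end{subequations}
By \eqref{eq:s1}, $\bar\psi$ is bounded and Lipschitz with constant $C$. Applying Assumption~\ref{a:reg} to each difference $z_i-z_j$ gives
\begin{equation}\label{eq:z}
\|\tilde z(t)\|\le Ce^{-c(t-a)}\|\tilde z(a)\|+C\int_a^te^{-c(t-\sigma)}\|\tilde y(\sigma)\|\,d\sigma,\qquad t\ge a\ge0 .
\end{equation}
Variation of constants in \eqref{eq:s2}, followed by \eqref{eq:z}, yields
\begin{equation}\label{eq:crude}
\|\tilde y(t)\|\le m_0e^{-k\lambda t}\|\tilde y(0)\|+C\min\{t,1/k\},\qquad\|\tilde z(t)\|\le C(\Delta_ze^{-ct}+1/k).
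\end{equation}

\emph{The initial layer.} Let $t_1:=(k\lambda)^{-1}\log(1+k\Delta_x)$, so that $t_1\le\Delta_x/\lambda$. By \eqref{eq:crude}, $\|v(t)\|\le C(k\Delta_xe^{-k\lambda t}+1)$. Hence $\|v(t)\|\le C$ for $t\ge t_1$, and
\begin{equation}\label{eq:layer}
\int_0^t\big(\|\dot\vartheta_\oo\|+\|\dot\tv\|\big)\,d\sigma\le Cg\int_0^t\|v\|\,d\sigma\le Cg\Delta_x,\qquad t\le t_1 .
\end{equation}
Define
\[
D:=k\|\tilde y\|^2+\|\tilde z\|^2,\qquad E:=\|\tv\|^2+gD .
\]
If $t_1<T^*$, then \eqref{eq:crude} and \eqref{eq:z} give
\begin{equation}\label{eq:t1}
\|\tilde y(t_1)\|\le C\min\{\Delta_x,1/k\},\qquad\|\tilde z(t_1)\|\le C\Delta_x,\qquad gD(t_1)\le Cg\Delta_x\le C\epsilon .
\end{equation}

\emph{Comparison with arcs.} Let $I_j:=[jT,(j+1)T]$, and suppose that $\chi_\oo(jT)\in K_\delta$, which is true for $j=0$. By \eqref{eq:boot}, $\vartheta_\oo(jT)\in\Theta_\delta$. Let $s_j$ be the arc on $I_j$ that starts at $\chi_\oo(jT)$ and has parameter $\vartheta_\oo(jT)$. Gronwall's inequality, \eqref{eq:s1}, \eqref{eq:boot}, and \eqref{eq:crude} give
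\begin{equation}\label{eq:arc}
\|\chi_\oo(t)-s_j(t)\|\le C\int_{jT}^t\big(\|\tc\|+\|\dot\vartheta_\oo\|\big)\,d\sigma\le C\sqrt\epsilon,\qquad t\in I_j\cap[0,T^*).
\end{equation}
Choose $\epsilon$ so that the right-hand side is at most $\min\{\delta,1/2\}$. Since $s_j$ ends in $K$, the argument repeats on the next interval. Thus \eqref{eq:arc} holds for all $j$, and $\|\chi_\oo\|\le M_s+1/2$ on $[0,T^*)$.

\subsection{A Dissipation Estimate without Excitation}

The next lemma is the main step. Case (a) adapts the Lyapunov function of \cite{ws}. Case (b) is guided by a principle from the averaging theory of adaptive systems \cite{abj}: a low-frequency regressor can compensate for a lack of positive realness. Here the regressor may degenerate. Every error that accumulates over time must therefore be bounded by $v$, and not merely by $\tv$.

\begin{Lemma}\label{lem:diss}
If $\epsilon$ is small enough, then for $t_1\le a\le b<T^*$,
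\begin{align}
\sup_{[a,b]}\|\tv\|^2&\le(1+C\epsilon)\|\tv(a)\|^2+CgD(a),\label{eq:d1}\\
g\int_a^b\big(\|v\|^2+\|\tc\|^2\big)\,dt&\le CE(a).\label{eq:d2}
\end{align}
\end{Lemma}

\begin{proof}
Let $I=[a,b]$ and $S:=\sup_I\|\tv\|$. Since $\|\tilde y\|\le C\|v\|/k$, Young's convolution inequality and \eqref{eq:z} give
\begin{equation}\label{eq:chi2}
\|\tc\|_I\le C\big(\|\tilde z(a)\|+\|v\|_I/k\big).
\end{equation}
Use \eqref{eq:s4}, and substitute for $\bar\psi\tv$ from \eqref{eq:s2}. This gives
\begin{equation}\label{eq:key}
\frac{d}{dt}\|\tv\|^2=-2g\|v\|^2+2g\,v^T\dot{\tilde y}+O(g\|\tc\|\|v\|).
\end{equation}
We claim that
\begin{equation}\label{eq:cross}
g\int_a^bv^T\dot{\tilde y}\,dt\le\frac g4\|v\|_I^2+CgD(a)+C\epsilon S^2 .
\end{equation}
Under (a), this follows from $v^T\dot{\tilde y}=-\frac k2\frac{d}{dt}(\tilde y^T\Lambda\tilde y)$.

Suppose now that (b) holds and $g\le\epsilon k$. For $t\ge t_1$, \eqref{eq:crude} gives $g\|\tc\|\le C(g\Delta_x+g/k)\le C\epsilon$, and so $\|\dot\vartheta_\oo\|\le C\epsilon\|v\|$. For each $I_j\subset I$, the first inequality in \eqref{eq:arc} therefore gives
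\[
\eta_j:=\sup_{I_j}\|\chi_\oo-s_j\|\le C\big(\|\tc\|_{I_j}+\epsilon\|v\|_{I_j}\big).
\]
Summing squares over these intervals and using \eqref{eq:chi2}, we get
\begin{equation}\label{eq:eta}
\eta:=\Big(\sum_{I_j\subset I}\eta_j^2\Big)^{1/2}\le C\big(\|\tilde z(a)\|+\epsilon\|v\|_I\big).
\end{equation}

Next we replace $\bar\psi$ by a regressor $\hat\psi$ built from arcs. Write $\psi_j(t):=\psi(s_j(t),t)$. On each $I_j\subset I$, let $\hat\psi$ be $\psi_j$ plus the affine function of $t$ that makes $\hat\psi=\bar\psi$ at both ends of $I_j$. This affine function and its slope are $O(\eta_j)$. On the rest of $I$, whose length is at most $2T$, let $\hat\psi=\bar\psi$. Then $\hat\psi$ is Lipschitz on $I$ with constant $C$. Put
\[
d:=\hat\psi\tv,\qquad\xi:=v+d,\qquad\rho:=\dot{\tilde y}-\xi .
\]
The variable $\xi$ is a variant of the fast variable of \cite{sla}. By \eqref{eq:s2},
\begin{equation}\label{eq:xi}
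\|\rho\|_I\le C\big(\eta+\|\tc\|_I\big),\qquad\dot\xi=-k\Lambda(\xi+\rho)+\dot d .
\end{equation}

Since $\|\dot\tv\|\le Cg\|v\|$, we have $\tv(t)=\tv(jT)+O(g\|v\|_{I_j})$ on $I_j\subset I$. Hence, almost everywhere on $I_j$,
\[
d=\psi_j\tv(jT)+O\big(\eta_j+g\|v\|_{I_j}\big),\qquad
\dot d=\dot\psi_j\tv(jT)+O\big(\eta_j+g\|v\|_{I_j}+g\|v(t)\|\big).
\]
Applying \eqref{eq:band} to each block of $\tv(jT)$ gives $\|\dot d\|_{I_j}\le C(\|d\|_{I_j}+\eta_j+g\|v\|_{I_j})$. On the rest of $I$, we use $\|\dot d\|\le C(S+g\|v\|)$. Because $d=\xi-v$, it follows that
\[
\|\dot d\|_I\le C\big(\|\xi\|_I+(1+g)\|v\|_I+\eta+S\big).
\]
Variation of constants in \eqref{eq:xi} and Young's inequality give
\[
\|\xi\|_I\le C\Big(\frac{\|\xi(a)\|}{\sqrt k}+\|\rho\|_I+\frac{\|\dot d\|_I}{k}\Big),\qquad\text{where}\quad\|\xi(a)\|\le C\big(k\|\tilde y(a)\|+S\big).
\]
Insert the bound on $\dot d$, and absorb $C\|\xi\|_I/k$ into the left-hand side. With $(1+g)/k\le2\epsilon$, \eqref{eq:chi2}, and \eqref{eq:eta}, we obtain
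\[
\|\dot{\tilde y}\|_I\le\|\xi\|_I+\|\rho\|_I\le C\Big(\sqrt{D(a)}+\frac{S}{\sqrt k}+\epsilon\|v\|_I\Big).
\]
The Cauchy--Schwarz inequality and $g/k\le\epsilon$ now prove \eqref{eq:cross}.

In both cases, \eqref{eq:chi2} bounds the integral of the last term of \eqref{eq:key} by $\frac g2\|v\|_I^2+CgD(a)$. Integrating \eqref{eq:key} therefore gives
\[
\|\tv(b)\|^2+g\|v\|_I^2\le\|\tv(a)\|^2+CgD(a)+C\epsilon S^2 .
\]
This also holds with $b$ replaced by any point of $I$. Hence $(1-C\epsilon)S^2\le\|\tv(a)\|^2+CgD(a)$, which gives \eqref{eq:d1}. The last display and \eqref{eq:chi2} then give \eqref{eq:d2}.
\end{proof}

\subsection{Boundedness and Synchronization}

Suppose that $t_1<T^*$, and let $I=[t_1,b]$ with $b<T^*$. By \eqref{eq:layer}, \eqref{eq:t1}, and Lemma~\ref{lem:diss},
\[
\sup_{[0,b]}\|\tv\|^2\le M'^2+C\epsilon,\qquad E(t_1)\le C,\qquad g\|v\|_I^2\le C .
\]
By \eqref{eq:z} and \eqref{eq:t1}, $\|\tc(t)\|$ is bounded on $I$ by $C\Delta_xe^{-c(t-t_1)}$ plus a function whose $L^2$ norm is at most $C\|v\|_I/k$. Since $\|v(t)\|\le C$ on $I$, \eqref{eq:s3} and \eqref{eq:layer} give
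\begin{equation}\label{eq:drift}
\int_0^b\|\dot\vartheta_\oo\|\,dt\le Cg\Delta_x+\frac{Cg}{k}\|v\|_I^2\le C\Big(g\Delta_x+\frac1k\Big)\le C\epsilon .
\end{equation}
If $T^*\le t_1$, the same bounds on $\tv$ and $\int\|\dot\vartheta_\oo\|$ follow from \eqref{eq:layer} alone. Together with \eqref{eq:crude} and \eqref{eq:arc}, they show that all four inequalities in \eqref{eq:boot} hold on $[0,T^*)$ with a fixed margin when $\epsilon$ is small. Hence $T^*=\infty$. Now \eqref{eq:drift} proves (ii), and \eqref{eq:crude} proves the estimate in (i).

For fixed $k$ and $g$, the signal $v$ is square integrable and has a bounded derivative. Thus $v\to0$, and $\tc\to0$ by \eqref{eq:z}. By \eqref{eq:s2}, $\int_t^{t+\tau}\bar\psi\tv\,d\sigma\to0$ for every $\tau>0$. Since $\bar\psi\tv$ is Lipschitz, this implies $\bar\psi\tv\to0$, which completes (i).

For (iii), choose $t_l\to\infty$ along which the Gramian in the hypothesis is uniformly positive definite. Since $\bar\psi\tv\to0$ and $\dot\tv\to0$, we have $\int_{t_l}^{t_l+\tau}\|\bar\psi(\sigma)\tv(t_l)\|^2d\sigma\to0$. Hence $\tv(t_l)\to0$, and so $E(t_l)\to0$. Then \eqref{eq:d1}, with $a=t_l$, gives $\tv(t)\to0$.

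\subsection{Exponential Convergence from Persistent Excitation}

Assume \eqref{eq:pe}. By \eqref{eq:arc}, $\int_{I_j}\bar\psi^T\bar\psi\,dt\ge\frac{c_1}2I_p$ for all $j$ when $\epsilon$ is small. Fix a Lipschitz function $\varphi:[0,4T]\to[0,1]$ that vanishes at both ends and equals $1$ on $[T,3T]$. The interval $[t+T,t+3T]$ contains some $I_j$, so
\[
\int_t^{t+4T}\varphi(\sigma-t)\bar\psi^T\bar\psi\,d\sigma\ge\frac{c_1}2I_p .
\]
Multiply \eqref{eq:s2} by $\varphi(\sigma-t)\bar\psi^T(\sigma)$ and integrate over $[t,t+4T]$. Integrate the term with $\dot{\tilde y}$ by parts, and replace $\tv(\sigma)$ by $\tv(t)$ using $\|\dot\tv\|\le Cg\|v\|$. The result is
\[
\|\tv(t)\|\le C\int_t^{t+4T}\big((1+g)\|v\|+\|\tc\|\big)\,d\sigma .
\]
Also, $D\le C(\|v\|^2+\|\tc\|^2)$. For $a\ge t_1$, \eqref{eq:d2} therefore gives
\[
V(a):=\int_a^\infty E\,dt\le C\frac{(1+g)^2}{g}E(a)\le\frac{E(a)}{2\alpha},
\]
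where $\alpha=\gamma\min\{g,1/g\}$ and $\gamma\le\frac12\min\{c,\lambda\}$ is a small constant.

We conclude by Datko's argument \cite{datko}. Since $\dot V=-E\le-2\alpha V$, $E(t_1)\le C$, and $\alpha t_1\le C$, we have $V(a)\le C\alpha^{-1}e^{-2\alpha a}$. For $t\ge t_1+1/\alpha$, some $a\in[t-1/\alpha,t]$ therefore satisfies $E(a)\le\alpha V(t-1/\alpha)\le Ce^{-2\alpha t}$. Lemma~\ref{lem:diss} and \eqref{eq:s3} give
\[
\|\tv(t)\|^2+\|\vartheta_\oo(t)-\theta_\infty\|\le CE(a)\le Ce^{-2\alpha t}.
\]
For smaller $t$, the final bound holds by boundedness.

It remains to treat the states. Let $Y$ and $Z$ be the suprema of $e^{\alpha t}\|\tilde y\|$ and $e^{\alpha t}\|\tilde z\|$ over $[0,b]$. From \eqref{eq:z} and \eqref{eq:s2}, $Z\le C(1+Y)$ and $Y\le C+C(1+Y+Z)/k$. Hence $Y,Z\le C$ for every $b$. This proves (iv) and completes the proof of Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary \ref{cor:con}]
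Let $|\cdot|$ be the norm of the metric and $c'$ the contraction rate. Take $K=\{|s|\le r\}$ containing the prescribed ball and all $\hat s(0)$, with $c'r\ge2+\sup_{\theta^*\in\Theta,\,t\ge0}|f(0,\theta^*,t)|$. For small $\delta$, we have $K_\delta\subset\{|s|\le r+1\}$, and $\frac{d}{dt}|s|\le-1$ on $\{r\le|s|\le r+1\}$ for every parameter in $\Theta_\delta$. Thus Assumption~\ref{a:trap} holds for every $T\ge1$.

By contraction, an arc stays within $C(e^{-c'(t-t_0)}+\delta)$ of the solution $\hat s$ belonging to a nearest parameter in $\Theta$. For large $T$ and small $\delta$, the last $\tau$ time units of the arc give \eqref{eq:pe} with $c_1=c_0/2$. Lemma~\ref{lem:band} gives (b).

Finally, the solution $s$ in the statement remains in $K$. By Theorem~\ref{thm:main}(ii) and \eqref{eq:s1},
\[
\frac{d}{dt}|\chi_\oo-s|\le-(c'-C\epsilon)|\chi_\oo-s|+C\|\tc\| .
\]
Take $C\epsilon\le c'/2$ and $\gamma\le c'/4$, and insert the bounds (i) and (iv).
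\end{proof}

\section{Case Study}\label{sec:case}

We use a standard consequence of the Arzel\`a--Ascoli theorem. Suppose that a bounded function satisfies $\dot\chi=f_\infty(\chi)+o(1)$, with $f_\infty$ locally Lipschitz. Then its $\omega$-limit set is compact, connected, and invariant for $f_\infty$. Every solution in that set is a locally uniform limit of time shifts of $\chi$. For autonomous agents, Theorem~\ref{thm:main} and \eqref{eq:s1} show that this applies to $\chi_\oo$, with $f_\infty=f(\cdot,\theta_\infty)$.

\subsection{Van der Pol Oscillators}

The example left open in \cite{sla} is $\ddot z_i+\mu_i(z_i^2-1)\dot z_i+\nu_iz_i=u_i$, coupled through $y_i=z_i+\dot z_i$. It has the form \eqref{eq:net} with
\[
h=\psi_o=y-z,\qquad\psi=\big[-(z^2-1)(y-z),\ -z\big],\qquad\theta_i={\rm col}(\mu_i,\nu_i).
\]
For $\mu,\nu>0$, a single oscillator has an asymptotically stable limit cycle that surrounds the origin and attracts every nonzero solution (see, e.g., \cite{hs,perko}). The attraction is then uniform on compact sets that exclude the origin.

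\begin{Corollary}\label{cor:vdp}
Let Assumption \ref{a:graph} hold. Let $\mathcal U$ be the set of initial conditions for which both entries of $\vartheta_\oo(0)$ are positive. There is an open set $\mathcal U_0\subset\mathcal U$, with $\mathcal U\setminus\mathcal U_0$ of measure zero, such that every compact subset of $\mathcal U_0$ admits $k^*,g^*,\gamma,C>0$ with the following property. For $k\ge k^*$ and $0<g\le g^*$, each solution starting in that subset satisfies
\[
\|x_i-\chi_\oo\|+\|\theta_i-\theta_\infty\|\le Ce^{-\gamma gt},\qquad\|\theta_\infty-\vartheta_\oo(0)\|\le C(g+1/k),
\]
and every $x_i$ tends to the limit cycle of the oscillator with parameter $\theta_\infty$.
\end{Corollary}

\begin{proof}
Fix a point of $\mathcal U$. In this proof, $\mu_i,\nu_i$ are its initial parameters, $(\mu,\nu)$ is their weighted mean, and $\Gamma$ is the limit cycle for $(\mu,\nu)$.

\emph{Step 1: the hypotheses hold near $\Gamma$.} Let $K=\Gamma_{\delta_0}$, where $0\notin\Gamma_{2\delta_0}$. For some $T$, the time-$T$ flow maps $\Gamma_{2\delta_0}$ into $\Gamma_{\delta_0/2}$. By continuous dependence, Assumption~\ref{a:trap} holds with a small $\delta\le\delta_0$ and a small closed ball $\Theta$ around $(\mu,\nu)$, with all parameters in $\Theta_\delta$ positive. No arc meets the origin.

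Suppose that $b_1(z^2-1)\dot z+b_2z=0$ along an arc. By analyticity, this holds along the whole forward solution, and hence on its limit cycle. At a maximum of $z$ on the cycle we get $b_2=0$, and then $b_1=0$. Each arc thus has a positive definite Gramian, and compactness gives \eqref{eq:pe}. Let $\epsilon$ be given by Theorem~\ref{thm:main} for $M=\Delta_\theta+1$, and small enough that \eqref{eq:arc} keeps $\chi_\oo$ away from the origin.

\emph{Step 2: the limit $k\to\infty$, $g\to0$.} Consider the blended dynamics of \cite{lee18,lee20},
\begin{equation}\label{eq:ext}
\dot{\hat z}_i=\hat y-\hat z_i,\qquad\dot{\hat y}=\sum_iw_i\big[(1-\mu_i(\hat z_i^2-1))(\hat y-\hat z_i)-\nu_i\hat z_i\big],
\end{equation}
with $\hat z_i(0)=z_i(0)$ and $\hat y(0)=\sum_iw_iy_i(0)$. With $q=\sum_iw_i\hat z_i$, we have $\hat z_i=q+\zeta_ie^{-t}$ for constants $\zeta_i$. Let $F(z)=z^3/3-z$ and $r=\hat y-q+\sum_iw_i(\mu_iF(\hat z_i)-\nu_i\zeta_ie^{-t})$. Then
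\begin{equation}\label{eq:lien}
\dot q=r-\mu F(q)+\pi(q,t),\qquad\dot r=-\nu q,
\end{equation}
where $\pi$ is a polynomial in $q$ of degree at most two, with coefficients $O(e^{-t})$. Along \eqref{eq:lien},
\[
\frac{d}{dt}\frac{\nu q^2+r^2}2\le C-\frac{\mu\nu}6q^4,\qquad\frac{d}{dt}(r\arctan q)\ge\frac{r^2}{2(1+q^2)}-C(1+q^4).
\]
For small $\kappa>0$, the radially unbounded function $\frac12(\nu q^2+r^2)-\kappa r\arctan q$ therefore decreases outside a compact set. So the solution is bounded. Its $\omega$-limit set is invariant for \eqref{eq:lien} with $\pi=0$, which is the Van der Pol oscillator in Li\'enard form. Hence either $(q,r)\to0$, or $(q,\hat y)$ accumulates on $\Gamma$. Call the initial condition \emph{good} in the second case.

For fixed $\zeta_i,\mu_i,\nu_i$, at most one solution of \eqref{eq:lien} tends to zero. Indeed, the difference of two such solutions obeys a linear equation whose matrix tends to $\left[\begin{smallmatrix}\mu&1\\-\nu&0\end{smallmatrix}\right]$. Both eigenvalues have positive real parts, so a positive definite quadratic form eventually increases along every nonzero solution. Thus, once the parameters and the initial state differences are fixed, at most one value of $\chi_\oo(0)\in\R^2$ is not good.

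\emph{Step 3: entering the range of Theorem \ref{thm:main}.} For a good point, choose $T_1$ so that $(q,\hat y)(T_1)$ is interior to $K$ and $|\hat z_i(T_1)-\hat z_j(T_1)|<\epsilon/4$ for all $i,j$. As long as the network stays in a fixed bounded set during $[0,T_1]$, the first estimate in \eqref{eq:crude} gives $\int\|\tilde y\|\,dt\le C/k$. It follows that $\|\theta(t)-\theta(0)\|\le Cg$. By Gronwall's inequality, $(z_1,\dots,z_N,\sum_iw_iy_i)$ then stays within $C(g+1/k)$ of the solution of \eqref{eq:ext}. For small $g$ and $1/k$, these bounds prevent an exit from a sufficiently large fixed set, so they hold up to $T_1$. They are uniform over nearby initial conditions.

Consequently, for all initial conditions in a neighborhood of the good point, and all large $k$ and small $g$, Theorem~\ref{thm:main} applies from time $T_1$. This gives both estimates. The $\omega$-limit set of $\chi_\oo$ is compact, invariant for $f(\cdot,\theta_\infty)$, and excludes the origin. By uniform attraction, it lies on the limit cycle.

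Let $\mathcal U_0$ be the union of these open neighborhoods. Its complement in $\mathcal U$ is null by Step 2 and Fubini's theorem. A finite cover gives uniform constants on each compact subset.
\end{proof}

\subsection{Lorenz Agents}

Let $m=n=3$, $\theta={\rm col}(\sigma,\rho,\beta)$, and
\[
\psi(s)={\rm diag}(s_2-s_1,\ s_1,\ -s_3),\qquad\psi_o(s)={\rm col}(0,\ -s_2-s_1s_3,\ s_1s_2).
\]
Let $\Theta$ be any compact set of positive parameters. Along \eqref{eq:bd}, the classical function $U=s_1^2+s_2^2+(s_3-\sigma-\rho)^2$ satisfies $\dot U\le C-U/C$, uniformly near $\Theta$. Hence every sufficiently large ball $K$ satisfies Assumption~\ref{a:trap}. Property \eqref{eq:pe} fails, because $\psi$ vanishes at the equilibrium $s=0$. The agents are analytic, however, so Theorem~\ref{thm:main} gives exact synchronization on every rooted graph under its gain conditions.

Moreover, \emph{either all $\theta_i$ converge to $\theta_\infty$, or all $x_i$ converge to one equilibrium}. Suppose that the first alternative fails. By Theorem~\ref{thm:main}(iii) and analyticity, along each solution in the $\omega$-limit set of $\chi_\oo$, some diagonal entry of $\psi$ vanishes identically. If $s_3\equiv0$, then $s_1s_2\equiv0$, which forces $s_1\equiv0$. If $s_1\equiv0$, then $s_2\equiv s_1$. If $s_2\equiv s_1$, then both are constant, and so is $s_3$, since it is bounded on $\R$. The limit set therefore consists of equilibria. There are at most three of them and the set is connected, so it is a single point.

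\section{Conclusion}

Under strong coupling and slow adaptation, a trapping region can replace contractivity of the blended dynamics, because the mean parameter has small total variation. Excitation makes the parameters agree. It is not needed for state synchronization when the agents are analytic or the Laplacian is diagonalizable over the reals. The results are semi-global and concern fixed graphs. For partial-state coupling, the general theorem requires the uncoupled components to start close together, and we have removed this requirement only for Van der Pol agents.

\section*{Appendix: Proof of Lemma \ref{lem:band}}

Along arcs, $\psi(s(t),t)$ is uniformly Lipschitz. The left-hand side of \eqref{eq:band} is thus at most $C\|\theta\|$, while \eqref{eq:pe} gives $\|\psi\theta\|_I\ge\sqrt{c_1}\|\theta\|$. This proves the first claim.

In the analytic case, \eqref{eq:band} is a Bernstein-type inequality. We obtain it by the known method of ascending chains of ideals; see \cite{ry,ny}. The variables $(s,\zeta,\theta^*,\theta)$, with $\theta^*$ and $\theta$ constant, follow an analytic autonomous vector field. Let $\mathcal D$ be the derivative along this field. We may assume $\|\theta\|=1$, so that all arcs lie in one compact set $\Xi$. Let $\phi$ be a component of $\psi\theta$.

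The ring of analytic germs at any point of $\Xi$ is Noetherian. Hence, for some $r\ge1$, $\mathcal D^r\phi$ is a combination of $\phi,\dots,\mathcal D^{r-1}\phi$ with analytic coefficients near that point. Differentiating shows the same for all larger $r$. A finite cover therefore gives $r$ and $C$ such that
\[
|\mathcal D^r\phi|\le C\sum_{l<r}|\mathcal D^l\phi|\qquad\text{on }\Xi .
\]
Along an arc, shifted to $[0,T]$, the vector $J=(\phi,\dot\phi,\dots,\phi^{(r-1)})$ thus satisfies $\|\dot J\|\le C\|J\|$. If $J(0)=0$, then $\phi\equiv0$ on the arc. Otherwise, rescale $\phi$ so that $\|J(0)\|=1$.

The rescaled functions are bounded in $C^r[0,T]$, and hence precompact in $C^{r-1}[0,T]$. No limit is the zero function, since $\|J(0)\|=1$. Their $L^2$ norms are therefore bounded below by a positive constant, while the $L^2$ norms of their derivatives are bounded above. Summing squares over the components gives \eqref{eq:band}. \qed

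\section*{Appendix: Proof of Theorem \ref{thm:conv}}

The construction uses the fact that small, fast loops in an input produce a motion proportional to the enclosed area \cite{kj}. Let $A=I+k\Lambda$, $G=gk\Lambda$, and $X=Qx$. Let $W={\rm col}(W_1,W_2)$ collect the disagreements of the two parameter components. Then
\begin{equation}\label{eq:lin}
\dot X=-AX+\psi_1W_1+\psi_2W_2,\qquad\dot W_l=-\psi_lGX,\quad l=1,2 .
\end{equation}

Fix a smooth $1$-periodic curve $q:\R\to\R^2$ that vanishes near the integers and has $\frac12\int_0^1(q_1\dot q_2-\dot q_1q_2)\,dt=1$. For an integer $\omega\ge1$, put
\[
r=\omega^{-\omega},\qquad\phi(t)=r\,q(\omega t),\qquad\ell=1/(r^2\omega).
\]
An \emph{$\omega$-burst} is the signal $\psi=\dot\phi^T$ on $[0,\ell]$. It contains a whole number of periods, and its $j$-th derivative is $O(\omega^{j+1-\omega})$. Any concatenation of bursts is therefore smooth and has bounded derivatives of every order.

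\emph{Claim.} As $\omega\to\infty$, the transition matrix of \eqref{eq:lin} over an $\omega$-burst tends to ${\rm diag}(0,e^H)$, where $H=\left[\begin{smallmatrix}0&G\\-G&0\end{smallmatrix}\right]$. The convergence is uniform for $(k,g)$ in compact subsets of $(0,\infty)^2$.

To prove this, take a unit initial state, and let $S=\sup_{[0,\ell]}\|W\|$ and $Y=X-\sum_j\phi_jW_j$. Then
\[
\dot Y=\big(-A+(\phi^T\dot\phi)G\big)X=\big(-A+O(r^2\omega)\big)Y+O(rS).
\]
Since $\|e^{-At}\|\le m_0e^{-t}$, for large $\omega$ we get $\|X\|+\|Y\|\le C(e^{-t/2}+rS)$. Define
\[
Z_l:=W_l+\phi_lG\Big(Y+\frac12\sum_j\phi_jW_j\Big),\qquad\kappa(t):=\frac12\int_0^t(\phi_1\dot\phi_2-\dot\phi_1\phi_2)\,d\sigma .
\]
Then $\dot\kappa=O(r^2\omega)$, $|\kappa|\le C$ on $[0,\ell]$, and $\kappa(\ell)=1$. Differentiation gives
\[
\dot Z_l=\frac12\sum_j(\phi_l\dot\phi_j-\dot\phi_l\phi_j)GW_j+O(r\|X\|).
\]
Because $Z-W=O(re^{-t/2}+r^2S)$, this reads $\dot Z=\dot\kappa HZ+O(re^{-t/2}+r^2S)$. Hence
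\[
Z(t)=e^{\kappa(t)H}W(0)+O(r+S/\omega),\qquad0\le t\le\ell .
\]
It follows that $S\le C$ for large $\omega$. Then $W(\ell)=Z(\ell)\to e^HW(0)$ and $X(\ell)\to0$, which proves the claim.

The matrix $H$ is unitarily similar to ${\rm diag}({\rm i}gk\Lambda,-{\rm i}gk\Lambda)$. By hypothesis, $\Lambda$ has a nonreal eigenvalue or a nontrivial Jordan block. Thus $\|e^{\nu H}\|\to\infty$ as $\nu\to\infty$, uniformly on compact sets of positive gains. By choosing first $\nu$ and then $\omega$, we can make the transition matrix over $\nu$ consecutive $\omega$-bursts as large in norm as we wish, uniformly on such a set.

We now build $\psi$ in stages $j=1,2,\dots$. At the start of stage $j$, the transition matrix from time zero is invertible, and its inverse is bounded for $(k,g)\in[1/j,j]^2$. Append bursts so that the transition matrix from time zero has norm at least $j$ for all these gains. End the stage with one $1$-burst.

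Fix $k$ and $g$. If $X$ vanishes throughout a $1$-burst, then $W$ is constant and $\dot q_1W_1+\dot q_2W_2=0$. The functions $\dot q_1,\dot q_2$ are linearly independent, because $q$ encloses nonzero area, and so $W=0$. The maximum of $\|X\|$ over a $1$-burst is therefore a norm of the state at its start, and this norm is the same at every stage. Consequently, the linear maps from the initial condition to $X(t)$ are not uniformly bounded in $t$. The initial conditions with bounded $X$ form a linear subspace that cannot contain a basis, so it is proper. \qed

\end{document}
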